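# Accessibility Beyond Resolution: Exact Minimax Risk from Empirical Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical Fourier coefficients of a sample up to frequency $k$ have means that ignore all higher frequencies, but their sampling noise does not. We determine what this dependence is worth for a linear target. The data are a Poisson process of exposure $T$, or an independent sample of size $T$, on the $d$-dimensional torus. The intensity or density is bounded above and away from zero and lies in a Sobolev ball of smoothness $\beta$, and $T/k^d=k^{\lambda+o(1)}$ with $\lambda>0$.

For $\beta>d/2$, the coupled minimax formula known for independent coordinates remains exact. For $\beta<d/2$ it can fail, and the risk can fall below the identification radius. Suppose that this radius decays as a power and that the extremal tail has a single height $k^{-\alpha}$. We prove that the exact asymptotic risk is the coupled risk at resolution $m_*k$, where
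$$m_*=\max\{1,\lfloor\mu\rfloor\},\qquad \mu=\min\{2\alpha/\lambda,\ 2+(d-2\beta)/\lambda\},$$
provided $\mu\notin\{2,3,\dots\}$. The multiplier can be arbitrarily large, and at a given cutoff the risk can increase with the sample size. We also find the minimax rate for a fixed omitted coefficient when a ball of frequencies of radius proportional to $k$ is retained.

## 1 Introduction

A summary can estimate a target more precisely than its expectation identifies that target. This happens when the noise in the retained coordinates depends on the omitted ones. We study the effect for Fourier truncation of a sample and calculate how far beyond the cutoff the summary can be used.

### 1.1 Motivating settings

**Sketches of large samples.** Compressive learning replaces a data set by empirical Fourier moments (Gribonval et al., 2021). Photon-counting lidar uses the same reduction to limit data transfer (Sheehan et al., 2021). The usual analysis treats the sketch as a noisy version of its expectation, so a feature that leaves the expectation unchanged is regarded as lost.

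**Incomplete frequency coverage.** Covariances and higher cumulants extend the aperture of a sensor array (Doğan and Mendel, 1995; Pal and Vaidyanathan, 2010) and the resolution of a microscope (Dertinger et al., 2009). Our estimators borrow this idea. Those methods estimate cumulants from repeated snapshots. A sample summary is observed once, and its unknown mean can imitate its noise.

### 1.2 Statistical problem and contribution

Zhu, Shao, Liu and Hu (2026) measure the cost of a reduction by $\Lambda_T=R_F^*/R_E^*$, the ratio of the reduced and full minimax absolute risks. Their reductions retain independent coordinates whose laws do not involve the omitted ones. The largest omitted target contribution $B_k$ is then a lower bound on the risk, as it is in Gaussian optimal recovery (Donoho, 1994). Under regularity conditions, their Theorem 4 shows that $\sqrt TB_k\to b$ implies $\sqrt TR_F^*\to H(b)$. Here $H$ maximizes the scalar risk of Tetenov (2012) over the ways of dividing one Sobolev budget between noise and omission. They name dependent reductions as a direction for extension.

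Empirical Fourier coefficients form such a reduction, and for them the answer changes. All results below assume an intensity or density bounded above and away from zero, and polynomial growth of $T/k^d$.

**An unidentified coefficient.** Suppose a fixed frequency is omitted while a ball of frequencies of radius proportional to $k$ is retained. Theorem 1 shows that the omitted coefficient has minimax risk of order
$$\min\{1,\ k^{-d/2}+Tk^{-d-2\beta}\}.$$
Its identification radius is a positive constant, so the risk can be smaller than that radius by a power of $k$.

**Effective resolution and exact risk.** For truncation at $k$, Theorem 2 gives
$$R_F^*\sim T^{-1/2}H(\sqrt T\,B_{m_*k}).$$
When $\beta>d/2$, this holds with $m_*=1$ for every square-integrable target with infinite spectrum. For general $\beta$, it holds with the multiplier in the abstract, under the target conditions (A2)–(A3) and away from the transitions. When $d=1$, the boundary $\beta=1/2$ is also the boundary for asymptotic equivalence with white noise (Nussbaum, 1996; Brown and Zhang, 1998; Brown et al., 2004).

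**Lower bounds without invisible tails.** The usual lower bound compares two tails that give the same reduced law. Here opposite tails give different laws. A Gaussian approximation is also unsuitable, since cumulants of every fixed order can matter. We prove a sum rule for the exact law of the coefficients (Lemma A.3). It bounds the information in each frequency band. It also produces priors that conceal a detectable tail by cancelling its cumulants.

## 2 Experiment and uncertainty

On $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, put $e_j(x)=e^{2\pi ij\cdot x}$ and $g_j=\int g\bar e_j$. The spectrum of $g$ is $\{j:g_j\ne0\}$. For $\beta,L>0$ and $0<\rho<1$, let
$$\Theta=\Big\{\theta\text{ real}:\ \|\theta\|_\beta^2=\sum_j\max(1,|j|)^{2\beta}|\theta_j|^2\le L^2,\quad \|\theta\|_\infty\le\rho\Big\}.$$
The full observation is a point measure $\omega$, generated by one of two schemes.

- **Poisson scheme:** $\omega$ is a Poisson process with intensity $T(1+\theta)$.
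- **Fixed-size scheme:** $\omega$ consists of $T$ independent points with density $1+\theta$, and $\Theta$ is restricted to $\int\theta=0$.

The reduction retains the exact values
$$S_j=\int\bar e_j\,d\omega\quad(j\in\Omega),\qquad 0\in\Omega=-\Omega\subset\{j\in\mathbb Z^d:|j|\le k\}.$$
Write $\Omega^{(m)}$ for the $m$-fold sumset of $\Omega$. The quantity $n=T/k^d$ is the order of the number of points in a cell of side $1/k$. We assume throughout:

**(A1)** $k\to\infty$ and $n=k^{\lambda+o(1)}$ for some $0<\lambda<\infty$.

Inequalities are asserted for all sufficiently large $T$. Constants $c,C$ do not depend on $T$, $k$ or $\Omega$.

The target is $Q(\theta)=\int q\theta$ with real $q\in L^2$. The reduced risk is $R_F^*=\inf_{\widehat Q}\sup_\Theta\mathbb E|\widehat Q(S)-Q(\theta)|$, and $R_E^*$ is defined in the same way from $\omega$. When $q$ has infinite spectrum, put
$$B_\kappa=L\Big(\sum_{|j|>\kappa}|q_j|^2|j|^{-2\beta}\Big)^{1/2},\qquad h_\kappa=\frac L{B_\kappa}\sum_{|j|>\kappa}q_j|j|^{-2\beta}e_j .$$
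The extremal tail $h_\kappa$ satisfies $\|h_\kappa\|_\beta=1$ and $Q(h_\kappa)=B_\kappa/L$. Two conditions describe its behaviour as $\kappa\to\infty$.

**(A2)** $B_\kappa\sim C_B\kappa^{-r}$ for some $C_B>0$ and $r>\beta$.

**(A3)** $\|h_\kappa\|_\infty\le\kappa^{-\alpha+o(1)}$ and $\|h_\kappa\|_1\le\kappa^{\alpha-2\beta+o(1)}$ for some $\alpha>0$.

Under (A2), $\|h_\kappa\|_2^2\asymp\kappa^{-2\beta}$. Condition (A3) then says that $\|h_\kappa\|_2^2\le\|h_\kappa\|_1\|h_\kappa\|_\infty$ is nearly an equality, so the tail has essentially one height. It also gives $\pm Lh_k\in\Theta$ for large $k$. Hence $B_k$ is the identification radius of the means of $(S_j)_{|j|\le k}$.

**Example 1 (Power-law weights).** Let $q_j=q_{-j}=\pm|j|^{-\gamma}$ for $j\ne0$, with $\gamma>d/2$. For almost every choice of independent fair signs, (A2)–(A3) hold with $r=\beta+\gamma-d/2$ and $\alpha=\beta$.

**Example 2 (A marginal distribution function).** Let $q(x)=1\{0\le x_1\le t\}$ with $0<t<1$, and let $\beta>1/2$. Then (A2)–(A3) hold with $r=\beta+1/2$ and $\alpha=\beta-1/2$.

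## 3 Benchmark: a single omitted coefficient

Under Poisson sampling, the covariance of $S_{j+j_0}$ and $S_j$ is $T\theta_{j_0}$ for $j_0\neq0$. Averaging products over $j$ therefore estimates $\theta_{j_0}$, provided the means of these coefficients are small.

**Theorem 1 (Risk for an omitted coefficient).** *Assume (A1) and either sampling scheme. Fix $j_0\ne0$ and a nonempty open ball $\mathcal B$ inside the unit ball of $\mathbb R^d$. Suppose that $k\mathcal B\cap\mathbb Z^d\subset\Omega$ and $j_0\notin\Omega$. For $Q(\theta)=\operatorname{Re}\theta_{j_0}$,*
$$R_F^*\asymp\min\{1,\ k^{-d/2}+Tk^{-d-2\beta}\}.$$

The first term is the error of averaging about $k^d$ products. The second is the change in covariance that the unknown means can imitate within the Sobolev budget. Consistent estimation is possible exactly when $T=o(k^{d+2\beta})$.

## 4 Global coupled risk

### 4.1 Effective resolution and exact risk

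Put $V(u)^2=\int q^2(1+u)$ in the Poisson scheme, and subtract $\{\int q(1+u)\}^2$ in the fixed-size scheme. Following Zhu et al. (2026), define
$$G(v,a)=\mathbb E|vZ+a|,\qquad H(b)=\sup_{u\in\Theta}G\Big\{V(u),\ b\sqrt{1-\|u\|_\beta^2/L^2}\Big\},$$
where $Z\sim N(0,1)$.

**Theorem 2 (Exact risk of Fourier truncation).** *Assume (A1) and either sampling scheme. Let $\Omega=\{j:|j|\le k\}$ and let $q\in L^2$ have infinite spectrum. Then $\sqrt TR_E^*\to H(0)$. Moreover,*
$$R_F^*\sim T^{-1/2}H\big(\sqrt T\,B_{m_*k}\big)\tag{1}$$
*in each of the following cases.*

*(a) $\beta>d/2$ and $m_*=1$.*

*(b) Conditions (A2)–(A3) hold, and*
$$\mu=\min\Big\{\frac{2\alpha}\lambda,\ 2+\frac{d-2\beta}\lambda\Big\}\notin\{2,3,\dots\},\qquad m_*=\max\{1,\lfloor\mu\rfloor\}.\tag{2}$$

The sequence $\sqrt TB_k$ may vanish, converge or diverge. In case (b), the frequencies between $k$ and $m_*k$ cost nothing to first order, and those beyond $m_*k$ contribute their full radius. If $\mu$ is an integer at least two, the proof places the risk asymptotically between the right sides of (1) for the multipliers $\mu$ and $\mu-1$.

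### 4.2 Leakage, masking and recovery

Three bounds for the Poisson scheme explain (2). Write $P_f$ for the law of $S=(S_j)_{j\in\Omega}$ under intensity $Tf$, and $\|\cdot\|$ for the total variation norm of a signed measure.

**Proposition 3 (Leakage).** *Assume (A1) and fix $m\ge1$ and $c>0$. If $f$ and $f+h$ are bounded and at least $c$, and $h$ has no spectrum in $\Omega^{(m)}$, then*
$$\|P_{f+h}-P_f\|\le C\,(T/n^m)^{1/2}\|h\|_2 .$$

Thus the band beyond $mk$ is seen with an effective sample size of order at most $T/n^m$. A tail that is detectable at this sample size may still be concealed by a nuisance perturbation.

**Proposition 4 (Masking).** *Assume (A1) and fix $m\ge1$ and $0\le\eta<1/2$. There is $\delta_0>0$ with the following property. If $h$ has no spectrum in $\Omega^{(m)}$ and $\|h\|_\infty\le\delta_0$, there are random real trigonometric polynomials $\xi_+,\xi_-$ such that, for every bounded $f\ge1-\rho$,*
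$$f\pm h+\xi_\pm\ge\frac{1-\rho}2,\qquad \big\|\mathbb EP_{f+h+\xi_+}-\mathbb EP_{f-h+\xi_-}\big\|\le T^{-1}.$$
*They satisfy $\|\xi_\pm\|_\infty\to0$ in probability and, for every $g\in L^2$,*
$$\mathbb E\|\xi_\pm\|_\beta^2\le C\|h\|_1k^{2\beta}n^{-1-\eta(m-1)},\qquad \mathbb E\Big|\int g\xi_\pm\Big|^2\le\frac{C\|h\|_\infty\|g\|_2^2}T .\tag{3}$$

The third bound is attained by a clipped $m$th power of a band-pass filter of the data.

**Proposition 5 (Recovery).** *Assume (A1), let $\Omega=\{j:|j|\le k\}$, and fix $m\ge2$ and a compact set $\mathcal K\subset\{\zeta\in\mathbb R^d:0<|\zeta|<m\}$. For every real $g$ with spectrum in $k\mathcal K$, some estimator $\widehat Q_g(S)$ satisfies*
$$\sup_\Theta\mathbb E\Big|\widehat Q_g-\int g\theta\Big|\le C(\log T)^{2m}\Big\{\Big(\frac{n^{m-1}}T\Big)^{1/2}\|g\|_2+n^{m/2}k^{-2\beta}\|g\|_\infty\Big\}.$$

**Matching the bounds.** Apply Proposition 5 to the part of $q$ between $k$ and $mk$. Its first term is $o(B_k)$ if $(m-2)\lambda<d-2\beta$, and its second is $o(B_k)$ if $m\lambda<2\alpha$. If the first inequality is strictly reversed, Proposition 3 makes the extremal tail beyond $(m-1)k$ undetectable. If the second is strictly reversed, Proposition 4 conceals that tail with vanishing Sobolev energy. These are the two entries of (2).

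## 5 Statistical design

### 5.1 Lossless resolution

Let $b_{\rm free}=\max\{b\ge0:H(b)=H(0)\}$ be the lossless tolerance of Zhu et al. (2026).

**Corollary 6 (Coefficient budget).** *In case (b) of Theorem 2, suppose that $r>d/2$ and $k\sim c_\circ T^{1/(2r)}$, so that $\lambda=2r-d$. Then*
$$\Lambda_T\to H\{C_B(m_*c_\circ)^{-r}\}/H(0).$$
*If $b_{\rm free}>0$, then $\Lambda_T\to1$ exactly when $c_\circ\ge m_*^{-1}(C_B/b_{\rm free})^{1/r}$. A calculation based on $B_k$ therefore overstates the required number of coefficients by the factor $m_*^d$.*

*Proof.* Insert (A2) in (1) and use continuity and monotonicity of $H$. ∎

For Example 2 with $d=3$ and $\beta>1$, we have $\lambda=2\beta-2$ and $\mu=1+1/\lambda$.

| Smoothness | $m_*$ | $m_*^d$ |
|---|---|---|
| $\beta>3/2$ | 1 | 1 |
| $5/4<\beta<3/2$ | 2 | 8 |
| $7/6<\beta<5/4$ | 3 | 27 |
| $9/8<\beta<7/6$ | 4 | 64 |

In the Poisson scheme this example has $b_{\rm free}>0$ for all sufficiently small $L$ (Supplementary Section E).

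### 5.2 Sample size at a given cutoff

**Corollary 7 (Risk below the identification radius).** *In case (b) of Theorem 2 with $r\le d/2$,*
$$R_F^*/B_k\to m_*^{-r}.$$
*The limit is a nondecreasing step function of $\lambda$. It tends to zero as $\lambda\downarrow0$ and equals one for $\lambda>\alpha$.*

*Proof.* Here $\sqrt TB_k\to\infty$, and $H(b)\sim b$ as $b\to\infty$. Since $\beta<r\le d/2$, the function $\mu$ decreases in $\lambda$ and diverges at zero. It is less than two when $\lambda>\alpha$. ∎

In this regime a larger sample can make the same summary less useful. The noise that carries the omitted frequencies becomes smaller relative to the unknown means, and its standardized higher cumulants shrink.

## 6 Discussion

Under (A1)–(A3) and away from the transitions, Fourier truncation has an effective resolution that is an integer multiple of its cutoff. The parameter budget enters twice. It couples noise with omission through $H$, as it does for independent coordinates. It also limits which cumulants a nuisance perturbation can imitate.

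We have not determined the exact constant at the transitions $\mu\in\{2,3,\dots\}$. Targets with tails of several heights when $\beta\le d/2$, and the case of bounded $T/k^d$, are also left open.

# Supplementary Material

| Result | Section | Technical role |
|---|---|---|
| Sum rule | A | exact law of the retained coefficients |
| Propositions 3–5 | B | leakage, masking and recovery |
| Theorems 1–2, Poisson scheme | C | matching risk bounds |
| Theorems 1–2, fixed-size scheme | D | conditioning and coupling |
| Examples 1–2 | E | target conditions |

We use the Mecke formula, the moment formula and the Poincaré inequality for Poisson processes (Last and Penrose, 2017). Each is stated where it is applied.

## A A sum rule for the retained coefficients

### A.1 Convolution notation

Regard $S$ as $\int(1,\varphi(x))\,\omega(dx)$, with values in the group $\mathbb Z\times\mathbb R^{|\Omega|-1}$. Here $\varphi$ lists the sines and cosines with nonzero frequencies in $\Omega$. Products and exponentials of measures on this group refer to convolution, and $1$ is the unit mass at the origin.

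Let $\tau_x$ be the unit mass at $(1,\varphi(x))$, and put
$$D_x=\tau_x-1,\qquad D[g]=\int g(x)D_x\,dx .$$
Then $P_f=\exp(TD[f])$. Write $p_t=\exp(tD[1])$. If $f\ge c$, then $P_f$ is the product of $p_{cT}$ and a probability measure.

Let $\Delta_x$ be the distribution $\Phi\mapsto\nabla\Phi(0)\cdot\varphi(x)$, where the gradient is in the real coordinates. As a function of $x$, it is a trigonometric polynomial with spectrum in $\Omega$ whose coefficients are distributions. The chain rule gives
$$\partial_a\tau_x=(\partial_a\Delta_x)\,\tau_x,\qquad\partial_a=\partial/\partial x_a .\tag{A.1}$$

**Lemma A.1.** *If $F$ is a finite sum of tensor products of bounded functions on $\mathbb T^d$, then*
$$\Big\|p_{lt}\int F(x_1,\dots,x_l)\,D_{x_1}\cdots D_{x_l}\,dx\Big\|\le t^{-l/2}\|F\|_2 .$$

*Proof.* Under constant intensity $t$, the Mecke formula reads
$$\mathbb E\Big\{\Phi(\omega)\int g\,d\omega\Big\}=t\int g(x)\,\mathbb E\Phi(\omega+\delta_x)\,dx .$$
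Hence $D[g]p_t$ is the law of $S$ weighted by $t^{-1}\int g\,(d\omega-t\,dx)$. Take $l$ independent copies $\omega_i$. The measure in the lemma is the law of $\sum_iS(\omega_i)$ weighted by $t^{-l}\int F\prod_i(d\omega_i-t\,dx_i)$. This weight has second moment $t^{-l}\|F\|_2^2$. ∎

### A.2 Smoothness of the exact law

The next proof uses integration by parts of Malliavin type, a standard route to total variation bounds (see Bally and Caramellino, 2016).

**Lemma A.2.** *Fix $c>0$ and let $t=cT$. There is a compactly supported measure $\varpi$ with $0\le\varpi\le p_t$ such that, for all $x$ and $a$,*
$$\|p_t-\varpi\|\le Ck^de^{-c'n},\qquad\|(\partial_a\Delta_x)\varpi\|\le Ckn^{-1/2},\qquad\|D_x\varpi\|\le Cn^{-1/2}.$$

*Proof.* Let $\mathcal H\subset L^2(\mathbb T^d;\mathbb R^d)$ be the span of the gradients of the components of $\varphi$. For $w\in\mathcal H$,
$$\|w\|_\infty\le Ck^{d/2}\|w\|_2,\qquad\partial_bw\in\mathcal H,\qquad\|\partial_bw\|_2\le2\pi k\|w\|_2 .$$
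Condition on the number of points $N\in[t/2,2t]$, so that $X_1,\dots,X_N$ are independent and uniform. Define an operator $\Gamma$ on $\mathcal H$ by
$$\langle w,\Gamma w'\rangle=N^{-1}\sum_iw(X_i)\cdot w'(X_i).$$
It has mean $I$ and is a sum of independent positive operators of norm at most $Ck^d/N$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$\Pr\{\|\Gamma-I\|_{\rm op}\ge1/4\}\le Ck^de^{-c'n}.$$
Put $\chi=\min\{1,(2-4\|\Gamma-I\|_{\rm op})_+\}$. Let $\varpi$ be the law of $S$ weighted by $\chi\,1\{t/2\le N\le2t\}$. The first bound follows.

*Derivative bound.* Let $z\in\mathcal H$ represent the functional $w\mapsto w_a(x)$. On $\{\chi>0\}$ put $w^*=\Gamma^{-1}z$, and define a vector field $U$ on $(\mathbb T^d)^N$ by $U_i=w^*(X_i)/N$. For each component $\varphi_l$,
$$\sum_i\nabla\varphi_l(X_i)\cdot U_i=\langle\nabla\varphi_l,z\rangle=\partial_a\varphi_l(x).$$
The field $\chi U$ is Lipschitz. Integration by parts therefore gives, for smooth bounded $\Phi$,
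$$\mathbb E\{\chi\,\nabla\Phi(S)\cdot\partial_a\varphi(x)\}=-\mathbb E\{\Phi(S)\operatorname{div}(\chi U)\}.\tag{A.2}$$
Parseval's identity on $(\mathbb T^d)^N$ gives $\mathbb E\{\operatorname{div}(\chi U)\}^2\le\mathbb E\|\nabla(\chi U)\|_{\rm HS}^2$.

On $\{\chi>0\}$ we have $\|w^*\|_2\le Ck^{d/2}$, and $\sum_i|w(X_i)|^2\le2N\|w\|_2^2$ for all $w\in\mathcal H$. Differentiation in the $b$th coordinate of $X_j$ gives
$$N\,\partial_{j,b}U_i=1\{i=j\}\,\partial_bw^*(X_i)+w_{j,b}(X_i),\qquad w_{j,b}=-\Gamma^{-1}(\partial_{j,b}\Gamma)w^* .$$
The definition of $\Gamma$ implies
$$\|w_{j,b}\|_2\le CN^{-1}k^{d/2}\{k|w^*(X_j)|+|\partial_bw^*(X_j)|\}.$$
Thus $\sum_{j,b}\|w_{j,b}\|_2^2\le Ck^{2+2d}/N$, and
$$\|\nabla U\|_{\rm HS}^2\le CN^{-1}\big(k^{2+d}+k^{2+2d}/N\big)\le Ck^2/n .$$
The remaining term $|\nabla\chi|^2|U|^2$ is bounded by a power of $T$ and vanishes when $\|\Gamma-I\|_{\rm op}<1/4$. Its expectation is negligible by (A1). Averaging (A.2) over $N$ proves the second bound.

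*Insertion bound.* By (A.1) and the second bound, $\|(\tau_x-\tau_y)\varpi\|\le Ck|x-y|n^{-1/2}$. Let $g$ be the uniform density on a cube of side $1/k$ centred at $x$. Then $\|(D_x-D[g])\varpi\|\le Cn^{-1/2}$. Lemma A.1 gives $\|D[g]p_t\|\le(k^d/t)^{1/2}$. Together with the first bound, these prove the third. ∎

### A.3 The sum rule

Formally, $\log(1+D_x)$ has spectrum in $\Omega$, so its powers up to the $m$th have spectrum in $\Omega^{(m)}$. The next lemma makes this precise.

For fixed $1\le m\le M$, put
$$\ell(z)=\sum_{l=1}^M\frac{(-1)^{l-1}z^l}l,\qquad\mathcal P(y)=\sum_{l=1}^m\frac{y^l}{l!}.$$
These truncate $\log(1+z)$ and $e^y-1$. Hence there are constants $c_l$ and a polynomial $\mathcal R$ such that
$$\mathcal P\{\ell(z)\}=z+\sum_{l=m+1}^Mc_lz^l+z^{M+1}\mathcal R(z).\tag{A.3}$$
Write $\varepsilon=kn^{-(M+1)/2}$. By (A1), a large fixed $M$ makes $\varepsilon$ smaller than any prescribed power of $1/T$.

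**Lemma A.3 (Sum rule).** *Fix $c>0$. If a finite signed measure $g$ on $\mathbb T^d$ annihilates $e_j$ for every $j\in\Omega^{(m)}$, then*
$$\Big\|p_{cT}\int\Big(D_x+\sum_{l=m+1}^Mc_lD_x^l\Big)g(dx)\Big\|\le C\varepsilon\|g\| .$$

*Proof.* We may assume $\varepsilon\le1$, since $\|D_x\|\le2$. Put $s=m(M+1)$ and take $\varpi$ from Lemma A.2 with $t=cT/s$. All distributions below have compact support, so their convolution is commutative and associative.

The identity $(1+z)\ell'(z)=1-(-z)^M$ and (A.1) give
$$\partial_a\ell(D_x)=(\partial_a\Delta_x)\{1-(-D_x)^M\}.$$
Define $A_x=\ell(D_0)+\Delta_x-\Delta_0$. Then $A_x-\ell(D_x)$ vanishes at $x=0$ and has partial derivatives $(\partial_a\Delta_x)(-D_x)^M$. Assign one copy of $\varpi$ to each of these $M+1$ factors and integrate along a segment. Lemma A.2 yields
$$\|\{A_x-\ell(D_x)\}\varpi^{M+1}\|\le C\varepsilon .$$
Since $\|\ell(D_x)\|\le C$, the binomial formula gives
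$$\|[\mathcal P(A_x)-\mathcal P\{\ell(D_x)\}]\varpi^s\|\le C\varepsilon .$$

The function $x\mapsto\mathcal P(A_x)$ is a trigonometric polynomial with spectrum in $\Omega^{(m)}$, because $0\in\Omega$. Its integral against $g$ is zero. The last term of (A.3) satisfies $\|D_x^{M+1}\mathcal R(D_x)\varpi^s\|\le C\varepsilon$. This proves the claim with $\varpi^s$ in place of $p_{cT}$. Finally, $\|p_{cT}-\varpi^s\|\le Ck^de^{-c'n}\le C\varepsilon$. ∎

We next replace point masses by smooth bumps. Let $F_J(x)=\sum_{|j|<J}(1-|j|/J)e^{2\pi ijx}\ge0$ be the Fejér kernel. Put
$$K(x)=\prod_{a=1}^d(2F_{2J}-F_J)(x_a),\qquad J=\lceil Mk\rceil .$$
The Fourier coefficients of $K$ equal one on $\Omega^{(M)}$. Expanding the product gives $K=K^{(1)}-K^{(2)}$, where the $K^{(i)}$ are nonnegative even trigonometric polynomials of degree at most $Ck$ and integral at most $3^d$. Consequently,
$$\|K^{(i)}\|_\infty\le Ck^d,\qquad\|K^{(i)}\|_2^2\le Ck^d,\qquad\|K^{(i)}\|_\beta^2\le Ck^{d+2\beta}.\tag{A.4}$$

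Put $\widetilde D_y=D[K(\cdot-y)]$. Lemma A.3 with $m=M$ and $g=\delta_y-K(\cdot-y)$ gives $\|p_{cT}(D_y-\widetilde D_y)\|\le C\varepsilon$. Both $D_y$ and $\widetilde D_y$ have bounded norm, so the same estimate holds for the difference of their $l$th powers. Hence, whenever $h$ has no spectrum in $\Omega^{(m)}$,
$$\Big\|p_{cT}\Big(D[h]+\sum_{l=m+1}^Mc_l\int h(y)\widetilde D_y^l\,dy\Big)\Big\|\le C\varepsilon\|h\|_1 .\tag{A.5}$$

## B Leakage, masking and recovery: proofs

### B.1 Proof of Proposition 3

We have $P_{f+h}-P_f=\int_0^1TD[h]P_{f+uh}\,du$, and each $P_{f+uh}$ contains the factor $p_{cT}$. It suffices to bound $T\|D[h]p_{cT}\|$.

The measure $\int h(y)\widetilde D_y^l\,dy$ has the form in Lemma A.1, with
$$F(x_1,\dots,x_l)=\int h(y)\prod_iK(x_i-y)\,dy .$$
The Fourier coefficients of $F$ are $h_{j_1+\dots+j_l}\prod_iK_{j_i}$, so $\|F\|_2^2\le Ck^{d(l-1)}\|h\|_2^2$. Therefore
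$$T\Big\|p_{cT}\int h(y)\widetilde D_y^l\,dy\Big\|\le C\,(T/n^{l-1})^{1/2}\|h\|_2 .$$
Only $l\ge m+1$ occurs in (A.5). Choosing $M$ so that $T\varepsilon\le(T/n^m)^{1/2}$ gives
$$T\|D[h]p_{cT}\|\le C\,(T/n^m)^{1/2}\|h\|_2 .\tag{B.1}$$
∎

### B.2 Proof of Proposition 4

The construction adapts moment matching (Lepski et al., 1999; Wu and Yang, 2016). The two priors have unequal moments, and their differences are the coefficients in the sum rule.

*The priors.* Fix a large $M$, chosen below. There is a finitely supported signed measure $\sigma$ on $[0,n^\eta]^2$ with $\|\sigma\|\le Cn^{-\eta(m+1)}$ such that, as polynomials in $(y_1,y_2)$,
$$\int\frac{(z_1y_1+z_2y_2)^l}{l!}\,\sigma(dz)=\begin{cases}0,&0\le l\le m,\\ c_l(y_1-y_2)^l,&m<l\le M.\end{cases}\tag{B.2}$$
To construct it, take finitely supported signed measures on $[0,1]^2$ dual to the monomials $z_1^az_2^b$ with $a+b\le M$. Dilate them by $n^\eta$. Add those with $a+b>m$, using the weights $(-1)^b(a+b)!\,c_{a+b}\,n^{-\eta(a+b)}$.

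Let $\nu_+-\nu_-$ be the Jordan decomposition of $\nu(dy,dz)=2Th(y)\,dy\,\sigma(dz)$. Let $\Pi_\pm$ be Poisson processes with intensities $\nu_\pm$, and put
$$K_{y,z}=(z_1K^{(1)}+z_2K^{(2)})(\cdot-y)\ge0,$$
$$\bar\xi_\pm=T^{-1}\int K_{y,z}\,d\nu_\pm,\qquad\xi_\pm=T^{-1}\int K_{y,z}\,d\Pi_\pm-\bar\xi_\pm .$$
Since $\|\bar\xi_\pm\|_\infty\le C\|h\|_\infty$, a small $\delta_0$ ensures that $f\pm h-\bar\xi_\pm\ge c:=(1-\rho)/2$. This proves the lower bound on the intensities.

*Size of the perturbations.* We have $\int|z|^2\,d|\sigma|\le Cn^{-\eta(m-1)}$. The variance formula for Poisson sums and (A.4) give
$$\mathbb E\|\xi_\pm\|_\beta^2=T^{-2}\int\|K_{y,z}\|_\beta^2\,d\nu_\pm\le CT^{-1}\|h\|_1k^{d+2\beta}n^{-\eta(m-1)}.$$
This is the first bound in (3). The second follows in the same way from $\|K^{(i)}*g\|_2\le C\|g\|_2$.

At each $x$, the centred sum $\xi_\pm(x)$ has variance at most $C/n$ and jumps at most $Cn^{-1/2}$. Bernstein's inequality gives $\Pr\{|\xi_\pm(x)|>n^{-1/4}\}\le2\exp(-c'n^{1/4})$. The supremum norm of a trigonometric polynomial of degree $Ck$ is at most twice its maximum modulus on a suitable grid of $C'k^d$ points. A union bound shows that $\|\xi_\pm\|_\infty\to0$ in probability.

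*Comparison of the mixtures.* Put $Z_{y,z}=D[K_{y,z}]$. Since $K_{y,z}\ge0$, the measure $e^{uZ_{y,z}}$ is a probability for every $u\ge0$. Averaging over $\Pi_\pm$ gives $\mathbb EP_{f\pm h+\xi_\pm}=\exp(\mathcal G_\pm)$, where
$$\mathcal G_\pm=TD[f\pm h-\bar\xi_\pm]+\int(e^{Z_{y,z}}-1)\,d\nu_\pm .$$
The exponential of every convex combination of $\mathcal G_+$ and $\mathcal G_-$ is the product of $p_{cT}$ and a probability measure. Differentiating along the segment between them gives
$$\|e^{\mathcal G_+}-e^{\mathcal G_-}\|\le\|(\mathcal G_+-\mathcal G_-)p_{cT}\|,$$
$$\mathcal G_+-\mathcal G_-=2TD[h]+\int(e^{Z_{y,z}}-1-Z_{y,z})\,d\nu .$$

Expand the exponential through degree $M$. By (B.2), the resulting main term of $\mathcal G_+-\mathcal G_-$ is
$$2T\Big(D[h]+\sum_{l=m+1}^Mc_l\int h(y)\widetilde D_y^l\,dy\Big),$$
which is controlled by (A.5). The integral form of Taylor's remainder is $Z_{y,z}^{M+1}$ times a measure of norm at most one. Lemma A.1 and (A.4) give $\|Z_{y,z}^{M+1}p_{cT}\|\le Cn^{(\eta-1/2)(M+1)}$. Hence
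$$\|e^{\mathcal G_+}-e^{\mathcal G_-}\|\le CT\big\{\varepsilon+n^{(\eta-1/2)(M+1)}\big\}.$$
By (A1), this is at most $T^{-1}$ for a sufficiently large fixed $M$. ∎

### B.3 Proof of Proposition 5

We use a standard consequence of Poisson summation:

**(M)** If $a$ has compact support and $d+1$ continuous derivatives, then $\|\sum_ja(j/k)e_j\|_1\le C$. The constant depends only on the support and on bounds for these derivatives. The multiplier $a(j/k)$ is therefore uniformly bounded on every $L^p$.

*Filters.* For $\zeta\in\mathcal K$, choose a smooth $b\ge0$ with $b(\zeta/m)>0$, supported in a closed ball contained in $\{0<|\cdot|<1\}$. Then $b^{*m}(\zeta)>0$. By compactness and a smooth partition of unity, it suffices to estimate $\sum_j\chi(j/k)\bar g_j\theta_j$ for one such $b$ and one real smooth $\chi$ with compact support in $\{b^{*m}>0\}$. The final estimator is the real part of the sum of the finitely many pieces.

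Put $\psi=k^{-d}\sum_jb(j/k)e_j$, so that $\|\psi\|_\infty\le C$ and $\|\psi\|_1\le Ck^{-d}$. The Fourier coefficients of $k^d\psi^l$ are $b_{k,l}(j/k)$, where
$$b_{k,l}(\zeta)=k^{-d(l-1)}\sum_{j_1,\dots,j_{l-1}}b\Big(\zeta-\sum_i\frac{j_i}k\Big)\prod_ib\Big(\frac{j_i}k\Big).$$
These Riemann sums converge uniformly, with all derivatives, to $b^{*l}$. They are supported in a fixed closed ball that excludes the origin. Hence, for $1\le l\le m$,
$$\int\psi^l=0,\qquad\theta^{(l)}:=k^d\psi^l*\theta\quad\text{satisfies}\quad\|\theta^{(l)}\|_2\le Ck^{-\beta}.$$
Let $w$ have Fourier coefficients $\chi(j/k)g_j/b_{k,m}(j/k)$. By (M), $\|w\|_p\le C\|g\|_p$ for $p=2,\infty$. The quantity to be estimated equals $\int\bar w\,\theta^{(m)}$.

*Estimator.* The field
$$Y(x)=n^{-1/2}\int\psi(x-y)\,\omega(dy)$$
is a function of $S$. Let $[Y]$ be its projection onto the complex disc of radius $\log^2T$. Put $W=n^{m/2-1}[Y]^m$, and use the estimator $\int\bar wW$.

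*Bias.* The $m$th moment of a Poisson sum is the sum, over partitions $\mathfrak p$ of $\{1,\dots,m\}$, of products of its cumulants. Here this gives
$$n^{m/2-1}\mathbb EY(x)^m=\theta^{(m)}(x)+\sum_{|\mathfrak p|\ge2}n^{|\mathfrak p|-1}\prod_{I\in\mathfrak p}\theta^{(|I|)}(x).\tag{B.3}$$
Put $a(x)=\sum_{l\le m}|\theta^{(l)}(x)|$.

Suppose first that $a(x)\le n^{-1/2}$. A term of (B.3) with $p\ge2$ blocks is at most $n^{p-1}a(x)^p\le n^{m/2}a(x)^2$. The mean, variance and jumps of $Y(x)$ are bounded, so $\Pr\{|Y(x)|>y\}\le Ce^{-cy}$. Clipping therefore changes the left side of (B.3) by less than every power of $1/T$.

If instead $a(x)>n^{-1/2}$, then $|W(x)|\le(\log T)^{2m}n^{m/2}a(x)^2$ and $|\theta^{(m)}(x)|\le n^{1/2}a(x)^2$. Since $\|a\|_2^2\le Ck^{-2\beta}$, the two cases give
$$\|\mathbb EW-\theta^{(m)}\|_1\le C(\log T)^{2m}n^{m/2}k^{-2\beta}.$$
Multiplying by $\|w\|_\infty$ gives the second term of the proposition.

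*Variance.* The map $Y\mapsto[Y]^m$ has Lipschitz constant at most $m(\log T)^{2m}$. Adding a point at $y$ changes the estimator by at most
$$\delta(y)=m(\log T)^{2m}n^{(m-3)/2}\int|w(x)\psi(x-y)|\,dx .$$
Young's inequality gives
$$\|\delta\|_2\le C(\log T)^{2m}n^{(m-1)/2}T^{-1}\|g\|_2 .\tag{B.4}$$
The Poisson Poincaré inequality bounds a variance by the integral, against the intensity, of the mean squared effect of adding one point. The variance is thus at most $2T\|\delta\|_2^2$. This gives the first term. ∎

## C Risk bounds in the Poisson scheme

### C.1 Proof of Theorem 1

*Upper bound.* Choose a closed ball $\mathcal B'\subset\mathcal B\setminus\{0\}$ of positive radius, and let $\mathcal J=k\mathcal B'\cap\mathbb Z^d$. Then $|\mathcal J|\asymp k^d$. For large $k$, both $\mathcal J$ and $\mathcal J+j_0$ lie in $\Omega\cap\{|j|\ge ck\}$. Writing $X_a$ for the points of $\omega$,
$$\frac1{T|\mathcal J|}\sum_{j\in\mathcal J}S_{j+j_0}\bar S_j=\frac{S_{j_0}}T+\frac1{T|\mathcal J|}\sum_{a\ne b}F(X_a,X_b),\qquad F(x,y)=\sum_{j\in\mathcal J}\bar e_{j+j_0}(x)e_j(y).$$
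The left side is observed, and $\mathbb E|S_{j_0}/T-\theta_{j_0}|\le CT^{-1/2}$.

We have $\|F\|_2^2=|\mathcal J|$. Integrating one argument of $F$ against $1+\theta$ leaves a function of $L^2$ norm at most $Ck^{-\beta}$. Integrating both gives a number of modulus at most $Ck^{-2\beta}$. In either scheme, the double sum therefore has mean of modulus at most $CT^2k^{-2\beta}$ and, by the Hoeffding decomposition, variance at most $C(T^3k^{-2\beta}+T^2k^d)$. The real part of the left side has risk at most
$$C\{T^{-1/2}+nk^{-2\beta}+(nk^{-2\beta-d})^{1/2}+k^{-d/2}\}\le C(k^{-d/2}+nk^{-2\beta}).$$
The zero estimator has risk at most one.

*Lower bound.* Let $h=a\cos(2\pi j_0\cdot x)$, so that $Q(h)=a/2$. For $a=ck^{-d/2}$ with small $c$, Proposition 3 with $m=1$ gives $\|P_{1+h}-P_{1-h}\|\le1$. The two-point bound yields $R_F^*\ge a/4$.

It remains to treat $nk^{-2\beta}\ge k^{-d/2}$. Take $a=c\min(1,nk^{-2\beta})$ and apply Proposition 4 with $m=1$ and $\eta=0$. By (3),
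$$\mathbb E\|\xi_\pm\|_\beta^2\le Cc,\qquad\mathbb EQ(\xi_\pm)^2\le Ca/T=o(a^2).$$
For small $c$, each prior gives probability at least $0.9$ to the event that $\pm h+\xi_\pm\in\Theta$ and $|Q(\xi_\pm)|\le a/20$.

Project an estimator with maximal risk $R$ onto $[-a/2,a/2]$. Its expected distance from $\pm a/2$ under the corresponding mixture is at most $R+a/20+a/10$. The mixtures differ by $o(1)$, so the average of these two distances is $a/2-o(a)$. Hence $R\ge a/4$. ∎

### C.2 Proof of Theorem 2

Write $m=m_*$. The function $H$ is nondecreasing and $1$-Lipschitz, with $H(b)\ge b$ and $H(0)>0$. Passing to subsequences, assume that $\sqrt TB_{mk}\to b\in[0,\infty]$. We must show that $\sqrt TR_F^*\to H(b)$ if $b<\infty$, and that $R_F^*\sim B_{mk}$ if $b=\infty$.

The set $\Theta$ is compact in $L^2$. The function $V$ is continuous on it, because $q^2$ is integrable and $\Theta$ is uniformly bounded. The division of the energy between a centre and a tail below follows Zhu et al. (2026).

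*Upper bound.* Suppose first that $m\ge2$, so that $m<\mu$. Fix $m'\in(1,m)$. Choose a smooth radial $\chi$ with values in $[0,1]$, equal to one on $1\le|\zeta|\le m'$ and with compact support in $1/2<|\zeta|<m$. Put $g_j=\chi(j/k)q_j$. Write $q-g=q^{\rm in}+q^{\rm out}$, where $q^{\rm in}$ has spectrum in $|j|\le k$ and $q^{\rm out}$ has spectrum in $|j|>m'k$.

Condition (A2) gives $\|g\|_2\le Ck^{\beta-r}$. The function $g$ is obtained from $(B_{k/2}/L)k^{2\beta}h_{k/2}$ by the multiplier $\chi(j/k)|j/k|^{2\beta}$. Thus (M) and (A3) give $\|g\|_\infty\le k^{2\beta-r-\alpha+o(1)}$. By Proposition 5, the maximal risk of $\widehat Q_g$ is at most
$$k^{-r+o(1)}\big[k^{\{(m-2)\lambda-d+2\beta\}/2}+k^{m\lambda/2-\alpha}\big]=o(B_{mk}).$$
If $m=1$, take $g=0$, $\widehat Q_g=0$ and $m'=1$.

Use the estimator $\widehat Q=T^{-1}\int q^{\rm in}d\omega-\int q^{\rm in}+\widehat Q_g$. Since $q^{\rm in}\to q$ in $L^2$, its error equals
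$$T^{-1}\int q\,\{d\omega-T(1+\theta)\,dx\}-\int q^{\rm out}\theta$$
up to a term whose mean modulus is $o(T^{-1/2}+B_{mk})$ uniformly on $\Theta$.

From any sequence $\theta_T\in\Theta$, extract a subsequence converging in $L^2$ to some $u\in\Theta$. By the Lindeberg theorem, $\sqrt T$ times the first term converges in distribution to $N\{0,V(u)^2\}$, and its second moment is bounded. For each fixed $J$, Cauchy–Schwarz gives
$$\Big|\int q^{\rm out}\theta_T\Big|\le B_{m'k}\Big(1-L^{-2}\sum_{|j|\le J}\max(1,|j|)^{2\beta}|(\theta_T)_j|^2\Big)^{1/2}.$$
Letting $T\to\infty$ and then $J\to\infty$ bounds the last factor by $(1-\|u\|_\beta^2/L^2)^{1/2}$. Apply this to nearly least favourable sequences. For $m\ge2$, finally let $m'\uparrow m$, using $B_{m'k}/B_{mk}\to(m/m')^r$. This proves the upper bound for both finite and infinite $b$.

*Lower bound.* Fix a trigonometric polynomial $u$ and a number $A>0$ with $\|u\|_\infty<\rho$ and $\|u\|_\beta^2+A^2<L^2$. Put $h=Ah_{mk}$, which has no spectrum in $\Omega^{(m)}$. We have $\|h\|_2\le Ck^{-\beta}$. Also $\|h\|_\infty\to0$, by Cauchy–Schwarz in case (a) and by (A3) in case (b).

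At least one of the following holds, since $m+1>\mu$ in case (b).

1. $(m-1)\lambda>d-2\beta$. This includes case (a). Then $Tn^{-m}\|h\|_2^2\to0$. Put $\xi_\pm=0$ and apply Proposition 3.
2. $(m+1)\lambda>2\alpha$. Apply Proposition 4 with $\eta$ close to $1/2$. Then (3) and (A3) give $\mathbb E\|\xi_\pm\|_\beta^2\le k^{\alpha-\lambda\{1+\eta(m-1)\}+o(1)}\to0$.

In both cases $\|\xi_\pm\|_\beta+\|\xi_\pm\|_\infty+\sqrt T|Q(\xi_\pm)|\to0$ in probability.

Fix a trigonometric polynomial $v$ with $\int v^2/(1+u)=1$ and $Q(v)>0$. For $t$ in a fixed finite set, define
$$\theta_{t,\pm}=u+\frac{tv}{\sqrt T}\pm h+\xi_\pm,\qquad Q_{t,\pm}=Q(u)+\frac{tQ(v)}{\sqrt T}\pm\frac ALB_{mk}.$$
For large $k$, the spectrum of $h$ is disjoint from those of $u$ and $v$. Hence $\theta_{t,\pm}\in\Theta$ with probability tending to one. For each $t$, the mixture laws of $S$ under the two signs differ by $o(1)$.

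Put $s_T=T^{-1/2}+B_{mk}$. Project an estimator with maximal risk $R$ onto the convex hull of the $Q_{t,\pm}$, an interval of length $O(s_T)$, and call the result $\widetilde Q$. Its expected distance from $Q_{t,\pm}$ under the corresponding mixture is at most $R+o(s_T)$. The loss is $O(s_T)$, so we may replace the minus mixture by the plus mixture:
$$\mathbb E_{t,+}|\widetilde Q-Q_{t,\pm}|\le R+o(s_T)\quad\text{for both signs.}\tag{C.1}$$
If $b=\infty$, take $u=0$ and $t=0$, average (C.1) over the signs, and let $A\uparrow L$. This gives $R_F^*\ge\{1-o(1)\}B_{mk}$.

Let $b<\infty$. Under the plus mixture, reveal $\xi_+$ and all of $\omega$. The function $1+u+h+\xi_+$ is bounded away from zero and converges uniformly in probability to $1+u$. A second-order expansion of the Poisson likelihood shows that this experiment is locally asymptotically normal in $t$, with unit information.

We apply Lemma B.3 of Zhu et al. (2026), a form of the Hájek–Le Cam bound. It concerns such an experiment and a target $v_0t\pm a_T$, where $v_0>0$, $a_T\to a\ge0$, and the sign is fair and unobserved. It states that finitely supported priors on $t$ give limiting Bayes absolute risk at least $G(v_0,a)-\delta$, for every $\delta>0$. With (C.1), it yields
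$$\liminf\sqrt TR_F^*\ge G\{Q(v),Ab/L\}.$$
Let $v$ approach $q(1+u)/V(u)$ in $L^2$, and let $A^2\uparrow L^2-\|u\|_\beta^2$. Every element of $\Theta$ is a limit in $\|\cdot\|_\beta$ of its shrunken Fejér means, which are admissible choices of $u$. Taking the supremum gives $H(b)$.

For the full experiment, the same two arguments with $q^{\rm in}=q$ and $g=h=\xi_\pm=0$ give $\sqrt TR_E^*\to H(0)$. ∎

## D Fixed sample size

We transfer the three propositions and then repeat Section C. Write $\tau[f]=\int f(x)\tau_x\,dx$, so that $S$ has law $\tau[f]^T$ under the density $f$.

*Leakage.* Since $\int h=0$, we have $D[h]=\tau[h]$. The sequence $a_N=\|\tau[h]\tau[1]^N\|$ is nonincreasing and at most $\|h\|_1$. Suppose that the densities $f$ and $f+h$ are at least $c$. Differentiating along the segment and separating the uniform component gives
$$\|\tau[f+h]^T-\tau[f]^T\|\le T\,\mathbb Ea_N,\qquad N\sim\operatorname{Bin}(T-1,c).$$
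Measures with different counts have disjoint supports, so $\|D[h]p_{cT/2}\|=\mathbb Ea_{N'}$ with $N'\sim\operatorname{Pois}(cT/2)$. For independent $N$ and $N'$, we have $\Pr(N<N')\le Ce^{-c'T}$. Thus (B.1) gives Proposition 3 for fixed sample size.

*Masking.* Let $\int f=1$ and put $\zeta_\pm=\int\xi_\pm$. By (3), $\mathbb E\zeta_\pm^2\le C\|h\|_\infty/T$. Given $\xi_\pm$, the event $S_0=T$ has probability
$$w_\pm=\Pr[\operatorname{Pois}\{T(1+\zeta_\pm)\}=T].$$
Stirling's formula and Chebyshev's inequality give $w_\pm\le CT^{-1/2}$ and $\mathbb Ew_\pm\ge cT^{-1/2}$.

Condition both mixtures in Proposition 4 on $S_0=T$. The conditioned laws differ by at most $CT^{-1/2}$. They are mixtures of fixed-size laws with densities
$$\frac{f\pm h+\xi_\pm}{1+\zeta_\pm}=f\pm h+\xi'_\pm,\qquad\xi'_\pm=\frac{\xi_\pm-\zeta_\pm(f\pm h)}{1+\zeta_\pm}.$$
The new law of $\xi_\pm$ has bounded density $w_\pm/\mathbb Ew_\pm$ with respect to the old one and does not depend on $f$. So (3) persists with larger constants, and $\|\xi_\pm\|_\infty$ still tends to zero in probability. For the functions used in Section C, $\xi'_\pm-\xi_\pm$ is $O_P\{(\|h\|_\infty/T)^{1/2}\}$ in both $\|\cdot\|_\beta$ and $\|\cdot\|_\infty$. Thus $\xi'_\pm$ has every property in probability that Section C requires of $\xi_\pm$.

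*Recovery.* Realize the Poisson sample as the first $N\sim\operatorname{Pois}(T)$ terms of an independent sequence with density $1+\theta$. Each estimator in Section B.3, computed from the first $N$ and from the first $T$ terms, differs in mean modulus by at most
$$2\|\delta\|_1\,\mathbb E|N-T|\le2\sqrt T\|\delta\|_2 .$$
By (B.4), Proposition 5 holds for fixed sample size.

*Risk bounds.* The upper bound in Section C.1 already covers both schemes. In Section C.2, the limiting variance becomes the variance of $q$ under $1+u$. For the lower bound, take $u$ and $v$ with integral zero. Given $\xi_+$, the densities $(1+\theta_{t,+})/(1+\zeta_+)$ again form a locally asymptotically normal family with unit information. Let $v$ approach $(1+u)\{q-\int q(1+u)\}/V(u)$. The remaining steps are unchanged. ∎

## E Verification of the examples

*Example 1.* Comparison with an integral gives (A2). For $2^i\le\kappa<2^{i+1}$, consider the partial sum
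$$\sum_{\kappa<|j|\le2^{i+1}}q_j|j|^{-2\beta}e_j .$$
There are at most $C4^i$ distinct such sums. The Salem–Zygmund inequality (Kahane, 1985, Chapter 6) bounds all their supremum norms by $C\sqrt i\,2^{i(d/2-\gamma-2\beta)}$, outside an event of probability $2^{-i}$. Apply the Borel–Cantelli lemma, sum over dyadic blocks and divide by $B_\kappa/L$. Almost surely, for all large $\kappa$,
$$\|h_\kappa\|_1\le\|h_\kappa\|_\infty\le C\kappa^{-\beta}\sqrt{\log\kappa}.$$

*Example 2.* The spectrum lies on the first axis, where $|q_j|^2=\sin^2(\pi jt)/(\pi j)^2$ for $j\neq0$. Summation by parts gives (A2) with $r=\beta+1/2$. Moreover,
$$\frac{B_\kappa}Lh_\kappa(x)=\frac{s(x_1)-s(x_1-t)}\pi,\qquad s(y)=\sum_{j>\kappa}j^{-1-2\beta}\sin(2\pi jy).$$
Summation by parts also gives $|s(y)|\le C\kappa^{-2\beta}/\{1+\kappa\operatorname{dist}(y,\mathbb Z)\}$. Hence $\|h_\kappa\|_\infty\le C\kappa^{1/2-\beta}$ and $\|h_\kappa\|_1\le C\kappa^{-1/2-\beta}\log\kappa$, which is (A3).

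*Positive lossless tolerance in Example 2.* In the Poisson scheme, $q^2=q$ and $V(u)^2=t+\int qu$. Put
$$W_0^2=\sum_j\max(1,|j|)^{-2\beta}|q_j|^2,\qquad u^\circ=W_0^{-1}\sum_j\max(1,|j|)^{-2\beta}q_je_j .$$
The series for $u^\circ$ converges absolutely. If $L\|u^\circ\|_\infty\le\rho$, then $su^\circ\in\Theta$ maximizes $V$ on each shell $\|u\|_\beta=s\le L$. Consequently,
$$H(b)=\max_{0\le s\le L}G\big\{\sqrt{t+W_0s},\ b\sqrt{1-s^2/L^2}\big\}.$$
Corollary 10 of Zhu et al. (2026) states that this envelope has $b_{\rm free}=\sqrt{W_0L/2}$ whenever $t\ge W_0L/8$. That condition holds because $W_0L=L\int qu^\circ\le\rho t$.
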